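# A Short Proof of the Hahn-Banach Theorem for Right Amenable Semigroups and Functionals with Values in Dedekind Complete Ordered Vector Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Boccuto's Hahn-Banach extension theorem under its original hypotheses: a right amenable semigroup, a Dedekind complete range, and a convex subinvariant majorant whose domain has an algebraic interior point in the given subspace. The proof applies one elementary lemma on cones twice and needs no vector-valued invariant mean. Sandwich, separation, Farkas and Kuhn-Tucker theorems follow under an algebraic interior condition. An example shows that the relative algebraic interior is not sufficient for them.

**Keywords:** Partially ordered vector space; Amenability; Convex cone; Hahn-Banach theorem; Sandwich theorem; Separation theorem.

## 1. Introduction

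Kantorovich [1] showed that the Hahn-Banach theorem remains true when the real line is replaced by a Dedekind complete ordered vector space $R$. There are versions for convex operators (Zowe [2]), for subsets of a product space (Nehse [3]) and for convex multifunctions (see Zălinescu [4]).

A second line of work, going back to Agnew and Morse [5], asks for extensions that are invariant under a family of transformations. For functionals with values in ordered spaces it was developed by Silverman [6, 7], Silverman and Yen [8], Chojnacki [9], and Boccuto and Candeloro [10]. Boccuto [11, Theorem 3.1] obtained an extension theorem for right amenable semigroups and convex subinvariant majorants defined on convex sets. Equivariant variants are given in [12, 13].

The proof in [11] takes a non-invariant extension from [2] and averages it with an invariant $R$-valued mean taken from [9]. The existence of this mean is itself a special case of the theorem (see Remark 4.3). So the passage from amenability, which concerns real functions, to the space $R$ takes place inside a quoted result. A complete proof along these lines must establish the non-invariant theorem, construct the $R$-valued mean, check that the functions to be averaged are order bounded, and verify the properties of the average.

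In this paper we prove the same theorem from Zorn's lemma and the definition of amenability. We keep a one-paragraph form of the non-invariant theorem and replace the other three steps by one observation: the real-valued mean forces a finite linear relation among vectors of the domain, and this relation gives the required inequality in $R$. We use no space of $R$-valued functions, no representation of $R$, no net of almost invariant means and no topology.

The ingredients have classical sources. Lemma 3.2 is a conical form of the Hahn-Banach-Kantorovich theorem (compare [1, 3, 4]), and its proof is the usual one-step extension. Obtaining invariance by annihilating the vectors $gx-x$ is standard, and we use amenability through the easy half of Dixmier's criterion [14]; see [15, Lemma 3.1] for a recent use of this device. Passing from an invariant mean to finite convex combinations by separation is an idea of Day [16, 17]. Our contribution is to carry out that separation inside the domain and lift the resulting relation to a cone, which makes the vector-valued mean unnecessary.

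The argument also gives the companion results of [11], provided that their relative algebraic interior is replaced by the algebraic interior. Example 3.6 shows that they are false as printed. The extension theorem needs no such change.

## 2. Preliminaries

Throughout, $X$ is a real vector space and $R$ is a partially ordered real vector space which is *Dedekind complete*: each nonempty subset that is bounded below has an infimum. We do not assume that $R$ is a lattice or is directed. For $y,e\in R$ with $e\ge0$,

$$y+\varepsilon e\ge 0\ \text{ for all }\varepsilon>0\quad\Longrightarrow\quad y\ge0. \tag{1}$$

Indeed, $c=\inf\{\varepsilon e:\varepsilon>0\}$ satisfies $2c=c$, and so $-y\le c=0$.

Let $G$ be a semigroup acting on $X$ by linear maps, with $(gh)x=g(hx)$. No identity element is required. We always assume that $G$ is *right amenable*: there is a positive linear functional $m$ on the bounded real functions on $G$ such that $m(1)=1$ and

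$$m\big(h\mapsto f(hg)\big)=m(f)\quad\text{for all bounded } f:G\to\mathbb R\text{ and all } g\in G. \tag{2}$$

In [11] amenability is expressed by a finitely additive probability $\mu$ on all subsets of $G$ with $\mu(Eg)=\mu(E)$. The integral with respect to such a $\mu$ satisfies (2), because $F=\{h:hg\in E\}$ has $\mu(F)=\mu(Fg)=\mu(E\cap Gg)=\mu(E)$.

A set $D\subset X$ is *invariant* if $gD\subset D$ for all $g\in G$. A set $A\subset X\times R$ is *invariant* if $(x,y)\in A$ implies $(gx,y)\in A$ for all $g\in G$. An $R$-valued function $p$ on an invariant set is *subinvariant*, *superinvariant* or *invariant* if, for all $g$ and $x$, we have $p(gx)\le p(x)$, $p(gx)\ge p(x)$ or $p(gx)=p(x)$, respectively.

The *algebraic interior* $D^{(0)}$ of $D\subset X$ consists of the points $x_0\in D$ such that, for each $x\in X$, we have $(1-\lambda)x_0+\lambda x\in D$ when $|\lambda|$ is small enough. Requiring this only for $x$ in the affine hull of $D$ defines the *relative algebraic interior*.

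We write $P_X$ for the projection of $X\times R$ onto $X$, and $C(A)=\{ta:t\ge0,\ a\in A\}$. A *convex cone* is a nonempty set closed under addition and under multiplication by nonnegative scalars. We call a convex cone $K\subset X\times R$

- *full* if $P_X(K)=X$;
- *consistent* if $(0,y)\in K$ implies $y\ge0$.

## 3. The Main Results

The following is [11, Theorem 3.1], where the last inequality is misprinted with $L_0$ in place of $L$.

**Theorem 3.1.** *Let $G$ be right amenable and $R$ Dedekind complete. Let $D\subset X$ be an invariant convex set and $Z\subset X$ an invariant subspace that meets $D^{(0)}$. Suppose that $p:D\to R$ is convex and subinvariant, that $L_0:Z\to R$ is linear and invariant, and that $L_0\le p$ on $D\cap Z$. Then $L_0$ extends to an invariant linear map $L:X\to R$ with $L\le p$ on $D$.*

The proof rests on two lemmas. The first does not involve $G$.

**Lemma 3.2.** *If $K\subset X\times R$ is a full, consistent convex cone, then there is a linear map $L:X\to R$ with $L(x)\le y$ for all $(x,y)\in K$.*

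**Proof.** By Zorn's lemma we may enlarge $K$ to a maximal consistent convex cone. Fix $x\in X$. There are pairs $(x,y)$ and $(-x,y')$ in $K$, and any two such pairs satisfy $y+y'\ge0$. Hence

$$L(x):=\inf\{y:(x,y)\in K\}$$

exists, and $-y'\le L(x)\le y$ for all such pairs. It follows that $(tx,w)\in K$ implies $w\ge tL(x)$ for every real $t$: divide by $|t|$ if $t\neq0$, and use consistency if $t=0$. This says that $K+\mathbb R\,(x,L(x))$ is consistent, so $\pm(x,L(x))\in K$ by maximality. Thus the subspace $K\cap(-K)$ contains the graph of $L$. It contains no pair $(0,y)$ with $y\ne0$, so it equals that graph. Therefore $L$ is linear. □

**Lemma 3.3.** *If the cone $K$ in Lemma 3.2 is also invariant, then $L$ can be chosen invariant.*

**Proof.** Let $N$ be the subspace of $X$ formed by the finite sums of vectors $gx-x$, with $g\in G$ and $x\in X$. It suffices to prove that

$$n\in N,\ (n,y)\in K\quad\Longrightarrow\quad y\ge0. \tag{3}$$

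Indeed, $K+(N\times\{0\})$ is then full and consistent. The map $L$ that Lemma 3.2 gives for this cone satisfies $L\le0$ on $N$. So it vanishes on $N$, which means that it is invariant.

Let $(n,y)\in K$ with $n=\sum_{i=1}^k(g_ix_i-x_i)$, and put

$$S=\{\pm(hx_i-x_i):h\in G,\ 1\le i\le k\}.$$

Choose $(x_i,a_i)$ and $(-x_i,b_i)$ in $K$. Then $a_i+b_i\ge0$ by consistency. By invariance and addition, both pairs $(\pm(hx_i-x_i),\,a_i+b_i)$ lie in $K$. So, with $e=\sum_i(a_i+b_i)\ge0$, for each $s\in S$ there is $e_s\le e$ such that $(s,e_s)\in K$. Moreover, for every $h\in G$,

$$hn=\sum_{i=1}^k\big[(hg_ix_i-x_i)-(hx_i-x_i)\big]\in\operatorname{span}S. \tag{4}$$

Fix $\varepsilon>0$. Let $W\subset(\operatorname{span}S)\times\mathbb R$ be the convex cone generated by the pairs

$$(s,1)\quad(s\in S),\qquad\qquad(hn,-\varepsilon)\quad(h\in G).$$

It is full over $\operatorname{span}S$, since $S=-S$. Suppose that it is consistent. Then Lemma 3.2, with range $\mathbb R$, gives a linear functional $\varphi$ with $|\varphi|\le1$ on $S$ and $\varphi(hn)\le-\varepsilon$ for all $h$. The real functions $f_i(h)=\varphi(hx_i-x_i)$ are bounded, and (4) yields

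$$\sum_{i=1}^k\big[f_i(hg_i)-f_i(h)\big]\le-\varepsilon\qquad(h\in G).$$

Applying $m$ gives $0\le-\varepsilon$, a contradiction.

Thus $W$ is not consistent. That is, there are finitely supported families of numbers $\alpha_h\ge0$ and $\beta_s\ge0$ with

$$\sum_h\alpha_h\,hn+\sum_s\beta_s\,s=0,\qquad\sum_s\beta_s<\varepsilon\sum_h\alpha_h .$$

The strict inequality lets us rescale so that $\sum_h\alpha_h=1$. Now form the same combination of the pairs $(hn,y)$ and $(s,e_s)$, which all belong to $K$. Its first coordinate is $0$, so the consistency of $K$ gives

$$0\le y+\sum_s\beta_se_s\le y+\varepsilon e .$$

Since $e$ does not depend on $\varepsilon$, (1) yields $y\ge0$. This proves (3). □

**Proof of Theorem 3.1.** The epigraph of $p$ is an invariant convex set, and the graph of $L_0$ is an invariant subspace. Hence

$$K=\{(td-z,\ ty-L_0(z)):\ t\ge0,\ d\in D,\ y\ge p(d),\ z\in Z\}$$

is an invariant convex cone.

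To see that $K$ is full, take $z_0\in Z\cap D^{(0)}$ and $x\in X$. For some $\lambda>0$ the point $d=(1-\lambda)z_0+\lambda x$ lies in $D$, and $x=\lambda^{-1}d-\lambda^{-1}(1-\lambda)z_0$.

To see that $K$ is consistent, let $td=z$. If $t=0$, the second coordinate is $0$. If $t>0$, then $d\in D\cap Z$ and $ty-L_0(z)\ge t\,(p(d)-L_0(d))\ge0$.

Lemma 3.3 now gives an invariant linear map $L$ with $L\le p$ on $D$ and $L\le L_0$ on $Z$. As $Z=-Z$, we have $L=L_0$ on $Z$. □

This completes the proof of the extension theorem. Taking $Z=\{0\}$ shows that $p$ has an invariant linear minorant whenever $0\in D^{(0)}$ and $p(0)\ge0$. The sandwich and separation theorems come from another choice of cone.

**Theorem 3.4.** *Let $D,E\subset X$ be invariant convex sets with $0\in(D-E)^{(0)}$. Let $p:D\to R$ be convex and subinvariant, let $q:E\to R$ be concave and superinvariant, and suppose that $q\le p$ on $D\cap E$. Then there are an invariant linear map $L:X\to R$ and $u_0\in R$ such that $L-u_0\le p$ on $D$ and $L-u_0\ge q$ on $E$.*

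**Theorem 3.5.** *Let $A,B\subset X\times R$ be invariant sets with $C(A-B)$ convex and $0\in(P_X(A-B))^{(0)}$. Suppose that $(x,y_1)\in A$ and $(x,y_2)\in B$ imply $y_1\ge y_2$. Then there are an invariant linear map $L:X\to R$ and $u_0\in R$ such that*

$$L(x_1)-y_1\le u_0\le L(x_2)-y_2\quad\text{for all }(x_1,y_1)\in A,\ (x_2,y_2)\in B. \tag{5}$$

**Proof of Theorems 3.4 and 3.5.** The hypotheses of Theorem 3.5 make $C(A-B)$ a full, consistent, invariant convex cone. By Lemma 3.3 there is an invariant linear $L$ with $L(x_1-x_2)\le y_1-y_2$ for all pairs as in (5). Take $u_0=\inf\{L(x_2)-y_2:(x_2,y_2)\in B\}$. Theorem 3.4 is the case

$$A=\{(x,y):x\in D,\ y\ge p(x)\},\qquad B=\{(x,y):x\in E,\ y\le q(x)\}.\qquad\square$$

Theorems 3.2–3.4 of [11] state the minorant, sandwich and separation results with the relative algebraic interior. That condition is too weak.

**Example 3.6.** Let $X=\mathbb R^2$ and $R=\mathbb R$, and let the amenable group $\mathbb Z$ act by $g_j(s,t)=(s+jt,t)$. Put $D=E=\mathbb R\times\{0\}$ and $p(s,0)=q(s,0)=s$, and let $A=B$ be the graph of $p$.

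The group fixes $D$ pointwise, $A-B$ is a subspace, and $D=D-E=P_X(A-B)$ is its own relative algebraic interior. So all the hypotheses of [11, Theorems 3.2–3.4] hold. However, $(1,0)=g_1(0,1)-(0,1)$, so every invariant linear functional $L$ on $X$ vanishes on $D$. Hence there is no $u_0$ with $L(s,0)-u_0\le s$ for all $s$, and all three conclusions fail.

**Remark 3.7.** Suppose that in Theorem 3.5 the origin is only a relative algebraic interior point of $P_X(A-B)$. Then $X_1=P_X(C(A-B))$ is an invariant subspace, and Lemma 3.3 applies in $X_1\times R$. Any linear extension to $X$ of the resulting map satisfies (5) for a suitable $u_0$. So separation still holds, but $L(gx)=L(x)$ is guaranteed only for $x\in X_1$.

## 4. Applications

We turn to the optimization results of [11, Section 4], again with the algebraic interior. Let $X^+\subset X$ be an invariant convex cone, and call a linear map $L:X\to R$ *positive* if $L\ge0$ on $X^+$. Let $X_0\subset X$ be invariant, let $V:X_0\to R$ be invariant, and let $U:X_0\to X$ satisfy $U(gx)=gU(x)$. Assume that

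$$0\in(U(X_0)+X^+)^{(0)}. \tag{6}$$

Then the feasible set $Z_0=\{x\in X_0:-U(x)\in X^+\}$ is nonempty. Assume that $V$ is bounded below on $Z_0$, with infimum $u$, and that $C(A)$ is convex, where

$$A=\{(U(x)+z,\ V(x)-u+w):x\in X_0,\ z\in X^+,\ w\in R,\ w\ge0\}.$$

The first result is of Farkas type and the second of Kuhn-Tucker type.

**Theorem 4.1.** *Under these assumptions there is a positive invariant linear map $L:X\to R$ with $V(x)+L(U(x))\ge u$ for all $x\in X_0$. In particular, if $V\ge0$ on $Z_0$, then $V+L\circ U\ge0$ on $X_0$.*

**Proof.** The cone $C(A)$ is invariant. It is full by (6) and consistent by the definition of $u$. Let $-L$ be the map given by Lemma 3.3. Then

$$V(x)-u+L(U(x))+L(z)\ge0\qquad(x\in X_0,\ z\in X^+).$$

Taking $z=0$ gives the required inequality. Now fix $x$, put $e=V(x)-u+L(U(x))\ge0$, and replace $z$ by $z/\varepsilon$. We get $L(z)+\varepsilon e\ge0$ for all $\varepsilon>0$, so $L(z)\ge0$ by (1). □

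**Theorem 4.2.** *Under the same assumptions, let $x_0\in Z_0$ satisfy $V(x_0)=u$, and let $L$ be as in Theorem 4.1. Then*

$$V(x_0)+L'(U(x_0))\le V(x_0)+L(U(x_0))\le V(x)+L(U(x))$$

*for every $x\in X_0$ and every positive linear map $L':X\to R$.*

**Proof.** Feasibility gives $L'(U(x_0))\le0$ and $L(U(x_0))\le0$, while Theorem 4.1 gives $L(U(x_0))\ge0$. So the middle term equals $u$, and both inequalities follow. □

The relative algebraic interior is not sufficient in (6) either: in Example 3.6, take $X^+=\{0\}$, $X_0=D$, $U(x)=x$ and $V=p$.

**Remark 4.3.** The $R$-valued mean used in [11] is a consequence of Theorem 3.1. Let $X=D$ be the space of order bounded functions $f:G\to R$, with $(gf)(h)=f(hg)$. Let $Z$ consist of the constant functions, let $L_0$ send each constant function to its value, and put $p(f)=\sup_h f(h)$. The extension $L$ is right invariant and preserves constants. It is positive, because $f\le0$ implies $L(f)\le p(f)\le0$.

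## 5. Conclusions

For a right amenable semigroup and a Dedekind complete range $R$, the invariant Hahn-Banach theorem follows from two applications of one lemma on cones. The first, with real values, turns amenability into a finite linear relation. The second, with values in $R$, produces the extension. Other choices of cone give the sandwich, separation, Farkas and Kuhn-Tucker theorems under an algebraic interior condition, which cannot in general be weakened to its relative version.
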